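# Initial Guessing Bias at Finite Width: How Much Gradient Growth It Takes to Predict More Than One Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained classifier can send most of a dataset to one class. Francazi, Lucchi and Baity-Jesi named this *Initial Guessing Bias* (IGB). They showed that, at infinite width, a suitable activation removes it and depth does not bring it back. We determine how far this conclusion extends to Gaussian networks of width $n$ and depth $L$. We allow any data and, in each layer, any nonlinearity followed by normalization.

Let $\kappa_n=\log(n/2)-\psi(n/2)\approx1/n$, with $\psi$ the digamma function. If the mean-square gradient grows with depth at an exponential rate below $\kappa_n$, the network asymptotically assigns all the data to one class. A sine–cosine network shows that this threshold is exact at every width. For large $n$ we also find the slowest possible collapse: with gradient growth $e^{aL/n}$, $0\le a<1$, the optimal exponent is $(1-a)^2L/(4n)$. Finally, with $K\ge3$ classes and stable gradients, IGB already appears at depth of order $n/\log^2K$, and this order is optimal.

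## 1 Introduction

The design of a network determines both the size of its initial gradients and the balance of its initial predictions. Francazi et al. (2024) identified the second effect and gave rules for controlling it through the activation, the pooling and the preprocessing. In their theory depth plays a passive role: it amplifies an existing bias but does not create one. Their analysis sends the width to infinity first.

We ask what the best choice of these design elements can achieve at finite width. **Any design that keeps predicting more than one class at large depth must pay an exponential growth of its mean-square gradient, and we compute the least possible rate.** Our contributions are:

- **An exact threshold for strong IGB.**
  - Below the rate $\kappa_n$, every network collapses to one class on every dataset. The layers may all differ, and only the end-to-end gradient is constrained (Thm. 5.1).
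  - At every rate above $\kappa_n$, an explicit network has arbitrarily small IGB at all depths (Thm. 5.3).
- **The optimal speed of collapse.** For large width we obtain matching exponents along the whole range from bounded gradients to the threshold (Thms. 5.2 and 5.3).
- **The depth at which IGB first appears.** With $K\ge3$ classes, each layer with a stable gradient adds an imbalance of order at least $\log^2K/n$. This holds even for antisymmetric activations (Thm. 5.4).

## 2 Related work

### 2.1 Bias effects

Francazi et al. (2025) extended IGB theory to normalization layers. Bassi et al. (2025) connected it to mean-field theory (Poole et al., 2016; Schoenholz et al., 2017) and found that the edge of chaos is strongly biased. Both theories take the width to infinity first. In that limit a linear network has stable gradients and no IGB, so no lower bound can hold for all nonlinearities. Philipp et al. (2017) discussed a related tension between exploding gradients and collapsing activations.

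### 2.2 Finite width at initialization

The ratio $L/n$ is known to govern fluctuations for ReLU and shaped activations (Hanin and Nica, 2020; Li et al., 2022; Jakub and Nica, 2024). The number $-\kappa_n/2$ is the top Lyapunov exponent of products of $n\times n$ Gaussian matrices with variance $1/n$ (Cohen and Newman, 1984).

Two recent works are closest to ours. Caesar (2026) computes, by a $1/n$ expansion, the shift of the edge of chaos for nearby inputs and a given activation. Kozdoba and Mannor (2026), sharpening Dunlop et al. (2018), prove a sharp bandwidth threshold for the collapse of compositional Gaussian processes. Our extremal example is a finite-feature relative of that model, and the mechanism for nearby inputs is not new.

Our contribution is the converse: no nonlinearity, and no sequence of nonlinearities, does better, for inputs at any distance.

## 3 Preliminaries

**Setting and main notation.** A *block* is a weakly differentiable map $\varphi:\mathbb R^n\to\mathbb R^N$, with $N$ arbitrary, such that $\|\varphi\|=1$ and the *gain*
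$$\chi=\mathbb E\|D\varphi(Z)\|_F^2,\qquad Z\sim\mathcal N(0,I_n),$$
is finite. A *network* with blocks $\varphi_1,\dots,\varphi_L$ computes
$$u_0=x/\|x\|,\qquad z_l=W_lu_{l-1}\in\mathbb R^n,\qquad u_l=\varphi_l(z_l),\qquad O=Vu_L\in\mathbb R^K,$$
and predicts the class with the largest output. All entries of $W_1,\dots,W_L,V$ are independent standard Gaussians. A *dataset* is any probability law on nonzero inputs, taken after preprocessing. The blocks may be tailored to the dataset but may not depend on the weights.

A block can contain a weight scale, an offset, an activation and a pooling layer, followed by RMS or layer normalization. If the activation can vanish, one appends a small constant coordinate before normalizing. For bias-free linear and leaky-ReLU networks with $n\ge3$, normalization changes no prediction, so these are covered as they stand.

**Gradients.** Let $\chi_l$ be the gain of $\varphi_l$. The mean-square gradient of an output is exactly (App. A)
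$$\Lambda_j:=\mathbb E\|\partial O_c/\partial W_j\|_F^2=\chi_j\chi_{j+1}\cdots\chi_L .\tag{1}$$
The same quantity for the readout $V$ equals one. We call $\Lambda=\Lambda_1$ the *gradient growth*.

> **Definition 3.1 (Levels of IGB).** Let $G_c$ be the fraction of the data assigned to class $c$, for fixed weights. Averaging over the weights, set
> $$Q=1-\mathbb E\sum_cG_c^2,\qquad \mathcal I=K\,\mathbb E\sum_c\Big(G_c-\frac1K\Big)^2 .$$
> A sequence of networks has *no IGB* if $\mathcal I\to0$, and *strong IGB* if $Q\to0$.

Thus $Q$ is the probability that two independent data points receive different classes, and $\mathbb E[1-\max_cG_c]\le Q$.

## 4 Depth as a source of IGB: a first insight

Let $X=\|Z\|^2/n$, so that $\mathbb E\log X=-\kappa_n$. For infinitesimally close inputs, a layer multiplies the squared distance by $\chi$, by $X$, and by another factor of mean one. By Jensen's inequality, the logarithm of the squared distance has drift at most $\log\chi-\kappa_n$. This suggests the threshold.

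Two obstacles separate this observation from a statement about class fractions. First, data points are far apart. Along a path joining them, the fluctuations of $X$ partly average out, and up to half of the contraction is lost. An odd block even keeps antipodal inputs antipodal forever. Second, a designer can alternate contracting and expanding layers, and so decide when inputs are far apart.

An expected-length argument in the style of Hanin et al. (2022) handles distant inputs, but reaches only about half the threshold (Remark B.3). We give two ways to recover the rest. The first shows that a distant pair must either contract at the critical rate or fluctuate enough to become a close pair. The second shows that the nonlinearity needed to normalize the features supplies the contraction that averaging removes.

## 5 IGB at finite width: threshold, speed and emergence

### 5.1 Conditions for strong IGB

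> **Theorem 5.1 (Threshold, informal).** Fix any width $n$ and any $\kappa<\kappa_n$. If $\Lambda\le e^{\kappa L}$, then $Q\to0$ exponentially in $L$, uniformly over all blocks and datasets.

For a repeated block, the infinite-width correlation recursion predicts collapse only when $\chi\le1$. Thm. 5.1 gives collapse for every $\chi<e^{\kappa_n}$.

> **Theorem 5.2 (Speed, informal).** Let $0\le a<1$ and $\Lambda\le e^{aL/n}$. For all depths, blocks and datasets,
> $$Q\le K^2\exp\Big(-\frac{(1-a-o(1))^2}{4}\,\frac Ln\Big),$$
> where $o(1)$ refers to $n\to\infty$.

In particular, $\Lambda\le1$ forces collapse on the depth scale $4n$ or sooner. The formal statements are Thms. B.1 and C.1.

### 5.2 A network that attains the bounds

Consider the random Fourier features of Rahimi and Recht (2007),
$$\varphi_\omega(z)=n^{-1/2}(\cos\omega z_i,\ \sin\omega z_i)_{i\le n},\qquad \chi=\omega^2.\tag{2}$$

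> **Theorem 5.3 (Optimality, informal).** Use $\varphi_\omega$ in every layer, on Gaussian data of dimension at least two. If $\omega^2>e^{\kappa_n}$, there is no strong IGB, and a fixed change of the last block makes $\mathcal I$ arbitrarily small at all depths. If $\omega^2=e^{a/n}$ with $0\le a<1$, then $Q$ decays with the exponent of Thm. 5.2.

The formal statement is Thm. D.1. In these examples every $\Lambda_j$ is $O(\omega^{2L})$. The bounds therefore remain optimal if the gradients of all layers are constrained.

### 5.3 Emergence in multi-class problems

With three or more classes, IGB appears well before the collapse.

> **Theorem 5.4 (Emergence, informal).** Let $K\ge3$, and suppose that $\ell$ layers satisfy $\Lambda_j\le3/2$. For all blocks and datasets,
> $$\mathcal I\ge c\,\log^2K\,\min(1,\ell/n),$$
> with $c>0$ absolute. Linear networks on Gaussian data attain this order when $L\log^2K/n$ is small.

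Hence a network whose layers all satisfy this gradient bound can be free of IGB only if $n\gg L\log^2K$, and such a width suffices. The bound applies to odd blocks on symmetric data, where every node has mean zero and the variance ratio $\gamma$ of Francazi et al. (2024) vanishes. The formal statement is Thm. E.1.

## 6 Discussion

In normalized Gaussian networks, the choice of activation, pooling and preprocessing can delay IGB only by a limited amount. With stable gradients, multi-class imbalance appears by depth of order $n/\log^2K$, and one class dominates beyond depth of order $n$. Preventing that collapse requires mean-square gradient growth at rate $\kappa_n$, and any larger rate is enough.

A design that avoids this trade-off must leave our model, for example through orthogonal weights, skip connections or batch statistics. The corresponding optimal rates are not determined here (App. F).

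## Impact statement

This work is theoretical. It identifies initial class imbalances that tuning the nonlinearity cannot remove, which may help in interpreting early per-class metrics.

## References

- Bassi, Baity-Jesi, Lucchi, Albert, Francazi (2025). When bias meets trainability: connecting theories of initialization. arXiv:2505.12096.
- Caesar (2026). Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
- Cohen, Newman (1984). The stability of large random matrices and their products. *Ann. Probab.*
- Daniely, Frostig, Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- Dunlop, Girolami, Stuart, Teckentrup (2018). How deep are deep Gaussian processes? *JMLR*.
- Francazi, Lucchi, Baity-Jesi (2024). Initial guessing bias: how untrained networks favor some classes. *ICML*; arXiv:2306.00809.
- Francazi, Pinto, Lucchi, Baity-Jesi (2025). Where you place the norm matters. arXiv:2505.11312.
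- Hanin, Jeong, Rolnick (2022). Deep ReLU networks preserve expected length. *ICLR*.
- Hanin, Nica (2020). Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*
- Jakub, Nica (2024). Depth degeneracy in neural networks. *JMLR*.
- Kozdoba, Mannor (2026). How deep are deep GPs, really? arXiv:2606.08218.
- Li, Nica, Roy (2022). The neural covariance SDE. *NeurIPS*.
- Liang, Tran-Bach (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- Philipp, Song, Carbonell (2017). The exploding gradient problem demystified. arXiv:1712.05577.
- Poole, Lahiri, Raghu, Sohl-Dickstein, Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein (2017). Deep information propagation. *ICLR*.

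---

# Appendix

## A Notation and basic identities

Draw two independent data points, with features $u_l,u_l'$. Put
$$t_l=\langle u_l,u_l'\rangle=\cos\theta_l,\qquad \theta_l\in[0,\pi],\qquad m_k(l)=\mathbb E\,t_l^k .$$
These moments are nonnegative, because $m_k(l)=\mathbb E_W\|\mathbb E_x\,u_l^{\otimes k}\|^2$.

Let $P_t$, with expectation $\mathbb E_t$, be the law of two standard Gaussian vectors $z,z'$ with cross-covariance $tI$. Given the inputs and the earlier layers, $(z_l,z_l')$ has law $P_{t_{l-1}}$. Thus $(t_l)$ is a Markov chain. For a single block we write $t'=\langle\varphi(z),\varphi(z')\rangle=\cos\theta'$.

The standard bounds $\log(x-\frac12)<\psi(x)<\log x-\frac1{2x}$ give
$$\frac1n<\kappa_n<\log\frac n{n-1},\tag{3}$$
where the right side is infinite for $n=1$.

**Proof of (1).** Since $\|\varphi_l\|=1$, the columns of $D\varphi_l(z_l)$ are orthogonal to $u_l$. If $v\perp u_{l-1}$ depends only on earlier layers, then $W_lv$ is conditionally $\mathcal N(0,\|v\|^2I)$ and independent of $z_l$. So $D\varphi_l(z_l)W_lv$ has conditional mean square $\chi_l\|v\|^2$. Iterate this, starting from the columns of $D\varphi_j(z_j)$, and use $\|u_{j-1}\|=1$. ∎

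We use Mehler's formula. If a vector-valued $h$ has Hermite components $h_k$, then
$$\mathbb E_t\langle h(z),h(z')\rangle=\sum_k\|h_k\|_2^2\,t^k,\qquad \mathbb E\|Dh\|_F^2=\sum_kk\|h_k\|_2^2 .$$
The next lemma is the finite-width form of an expansion used by Daniely et al. (2016) and Liang and Tran-Bach (2022).

> **Lemma A.1.** For $i\le j$, $\mathbb E[t_j\mid t_i=t]=\sum_kf_kt^k$, where $(f_k)$ is a probability distribution with mean $\chi_{i+1}\cdots\chi_j$.

*Proof.* The map $\varphi^{\otimes k}$ has unit norm and gain $k\chi$, the cross terms vanishing because $\varphi^\top D\varphi=0$. By Mehler's formula, $\mathbb E_t[t'^k]$ is a probability generating function in $t$ with mean $k\chi$. Iterate with the Markov property. ∎

> **Lemma A.2.** Let $M_K$ be the maximum of $K$ independent standard Gaussians. Then
> $$\mathcal I=\sum_{k\ge1}b_k\,m_k(L),$$
> where $b_k\ge0$, $\sum_{k\ge1}b_k=K-1$ and $b_2\ge\frac12(\mathbb EM_K^2-1)^2$. Moreover,
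> $$\frac{\mathbb E(1-t_L)}{\pi K}\le Q\le\frac{K^2}{2\pi}\,\mathbb E\theta_L.\tag{4}$$

*Proof.* Let $h$ be the indicator that $g_1$ is the largest coordinate of $g\in\mathbb R^K$, and put $b_k=K^2\|h_k\|_2^2$. Then $b_0=1$ and $\sum_{k\ge0}b_k=K$. Given $t_L$, the two output vectors are standard Gaussians with correlation $t_L$. Hence
$$1+\mathcal I=K(1-Q)=\sum_{k\ge0}b_km_k(L).$$
Testing $h$ against $(g_1^2-1)/\sqrt2$ bounds $b_2$. Testing it against $g_1$ gives $b_1\ge(\mathbb EM_K)^2\ge1/\pi$. The lower bound in (4) follows from $KQ=\sum_kb_k(1-m_k(L))$.

If the predictions differ, some pair of outputs changes order. Each pair does so with conditional probability $\theta_L/\pi$, which gives the upper bound. ∎

## B The threshold for strong IGB

> **Theorem B.1.** Let $n\ge1$ and $0<\kappa<\kappa_n$. There are $c,C>0$, depending only on $n$ and $\kappa$, such that every network of width $n$ satisfies, on every dataset,
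> $$Q\le CK^2\big(\Lambda e^{-\kappa L}\big)^c .$$

A block of gain zero is constant and gives $Q=0$. In Apps. B and C we therefore assume that all gains are positive.

### B.1 A single layer

For independent standard Gaussians $\xi,\zeta\in\mathbb R^n$, define
$$X_\theta=\frac{a_\theta\|\xi\|^2+(1-a_\theta)\|\zeta\|^2}{n},\qquad a_\theta=\frac12-\frac{\sin\theta}{2\theta},\qquad a_0=0.$$
Then $\mathbb E\log X_0=-\kappa_n$ and $\mathbb E[1/X_\pi]=n/(n-1)$. By exchangeability, $\mathbb E[X_\theta\mid X_\pi]=X_\pi$.

> **Lemma B.2.** Let two inputs of a layer form an angle $\theta\in(0,\pi]$, and put $R=\theta'^2/(\chi\theta^2)$. Then $\mathbb ER\le1$, and $R$ can be coupled with $X_\theta$ so that $\mathbb E[R/X_\theta]\le1$.

*Proof.* Put $z_\sigma=\xi\cos\sigma+\zeta\sin\sigma$ for $|\sigma|\le\theta/2$. The two endpoints have law $P_{\cos\theta}$. For each $\sigma$, the vectors $z_\sigma$ and $\dot z_\sigma$ are independent standard Gaussians. The curve $\varphi(z_\sigma)$ lies on the unit sphere, so
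$$\theta'\le\int\|D\varphi(z_\sigma)\dot z_\sigma\|\,d\sigma.\tag{5}$$
For nonsmooth $\varphi$, approximate it by smooth maps in the Gaussian Sobolev norm. The associated curves converge in $L^2(\Omega;H^1)$, so the limit curve is absolutely continuous with this derivative, and (5) holds almost surely.

The integrand has mean square $\chi$, so $\mathbb ER\le1$. Also $\int\|\dot z_\sigma\|^2d\sigma=n\theta X_\theta$, since the cross term is odd in $\sigma$. By Cauchy–Schwarz,
$$\frac{\theta'^2}{X_\theta}\le n\theta\int\frac{\|D\varphi(z_\sigma)\dot z_\sigma\|^2}{\|\dot z_\sigma\|^2}\,d\sigma .$$
The direction of $\dot z_\sigma$ is uniform and independent of $z_\sigma$. The last integrand therefore has mean $\chi/n$, and $\mathbb E[\theta'^2/X_\theta]\le\chi\theta^2$. ∎

**Remark B.3.** Taking expectations in (5) gives $\mathbb E\theta_L\le\pi\sqrt\Lambda\,(\mathbb E\sqrt{X_0})^L$. Since $\mathbb E\sqrt{X_0}=1-\frac1{4n}+O(n^{-2})$, this proves collapse only up to a rate of about $1/(2n)$.

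### B.2 A potential valid at all angles

> **Lemma B.4.** There are a constant $A>0$ and an increasing concave $H:[0,\infty)\to[0,1]$ with $H(0)=0$, both depending only on $n$ and $\kappa$, such that:
>
> 1. the elasticity $\mathcal E(v)=vH'(v)/H(v)$ is decreasing and lies in $(0,\frac12]$ for $v>0$;
> 2. for every block, $\mathbb EH(ve^\kappa R)\le H(v)$ whenever $v\ge A\theta^2$.

*Proof.* **Parameters.** Since $\mathbb E\log(e^\kappa X_0)<0$, some $\beta\in(0,1)$ satisfies $\mathbb E(e^\kappa X_0)^\beta<1$. By dominated convergence and Jensen's inequality, there is $\theta_*>0$ with
$$\mathbb E(e^\kappa X_\theta)^{\beta'}\le1\qquad(\theta\le\theta_*,\ 0\le\beta'\le\beta).\tag{6}$$

By (3), $\mathbb E(e^\kappa X_\pi)^{-1}>1$. By Fatou's lemma we can fix $q\in(0,1)$ such that $T_\theta=(e^\kappa X_\theta)^{-q}$ satisfies $\mathbb ET_\pi>1$. The function $\lambda\mapsto\mathbb E(1-\lambda+\lambda T_\pi)^{-\beta}$ is finite and convex on $[0,\frac12]$. Its right derivative at zero is $-\beta(\mathbb ET_\pi-1)<0$. So there is $\lambda_*>0$ with
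$$\mathbb E(1-\lambda+\lambda T_\pi)^{-\beta}\le1\qquad(0\le\lambda\le\lambda_*).\tag{7}$$

**The potential.** Put
$$h(y)=(1+y^q)^{-\beta},\qquad H(v)=\inf_{y>0}\{yv+h(y)\}.$$
The function $h$ is strictly convex, and $-h'$ decreases from $\infty$ to $0$. For $v>0$, the infimum is attained at the unique $y$ with $-h'(y)=v$, and $H'(v)=y$.

Set $\lambda=y^q/(1+y^q)$, which decreases to zero as $v\to\infty$. Since $yv=\beta q\lambda\,h(y)$,
$$\mathcal E(v)=\frac{\beta q\lambda}{1+\beta q\lambda}.$$
This proves the first property. Choose $A$ so that $v\ge A\theta_*^2$ implies $\lambda\le\lambda_*$.

**The inequality.** Evaluate the infimum defining $H(ve^\kappa R)$ at the point $y/(e^\kappa X_\theta)$. This gives
$$H(ve^\kappa R)\le yv\,\frac R{X_\theta}+h(y)\,(1-\lambda+\lambda T_\theta)^{-\beta}.$$
By Lemma B.2, it remains to show that $\mathbb E(1-\lambda+\lambda T_\theta)^{-\beta}\le1$.

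- If $\theta\le\theta_*$, use $1-\lambda+\lambda T_\theta\ge T_\theta^\lambda$ and (6) with $\beta'=\beta q\lambda$.
- If $\theta>\theta_*$, then $\lambda\le\lambda_*$. The integrand equals $\big(w/((1-\lambda)w+\lambda)\big)^\beta$ with $w=(e^\kappa X_\theta)^q$. This is a composition of increasing concave functions of $X_\theta$. Jensen's inequality, conditionally on $X_\pi$, reduces the claim to (7). ∎

### B.3 Proof of Thm. B.1

To handle unequal gains we use a running maximum, as in Pliss's lemma from smooth dynamics. Define $\rho_L=0$ and
$$\rho_{l-1}=\max\{0,\ \rho_l+\log\chi_l-\kappa\},\qquad d_l=\rho_{l-1}-\rho_l-\log\chi_l+\kappa .$$
These numbers are deterministic and nonnegative. If $d_l>0$, then $\rho_{l-1}=0$. Moreover,
$$\sum_ld_l=\rho_0+\kappa L-\log\Lambda\ge\kappa L-\log\Lambda.\tag{8}$$

Put $v_l=Ae^{2\kappa+\rho_l}\theta_l^2$, and condition on the inputs and the first $l-1$ layers. If $\theta_{l-1}=0$, then $v_l=v_{l-1}=0$. Otherwise $v_l=v_{l-1}e^{-d_l}e^\kappa R$. In either case
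$$\mathbb E[H(v_l)\mid\text{past}]\le H(v_{l-1}e^{-d_l/2}).\tag{9}$$
For $d_l\le2\kappa$, this follows from Lemma B.4 with $v=v_{l-1}e^{-d_l}\ge A\theta_{l-1}^2$. For $d_l>2\kappa$, it follows from the concavity of $H$ and $\mathbb ER\le1$.

Let $\bar v=Ae^{2\kappa}\pi^2$ and $c=\mathcal E(\bar v)/2$. Whenever $d_l>0$ we have $v_{l-1}\le\bar v$, and the elasticity is at least $2c$ on $(0,\bar v]$. So the right side of (9) is at most $e^{-cd_l}H(v_{l-1})$. Iterating, and using (8) and $H\le1$,
$$\mathbb EH(v_L)\le(\Lambda e^{-\kappa L})^c .$$
Finally, $\mathcal E\le\frac12$ gives $H(v_L)\ge H(\bar v)\sqrt{v_L/\bar v}=H(\bar v)\,\theta_L/\pi$. Now apply (4). ∎

## C The speed of collapse

> **Theorem C.1.** For every $\eta\in(0,1)$ there is $n_0$ such that every network of width $n\ge n_0$ satisfies, on every dataset and for all $p\in[0,\frac12]$,
> $$Q\le K^2\Lambda^p\exp\big(-p(1-p-\eta)L/n\big).$$
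> In particular, if $\Lambda\le e^{aL/n}$ with $0\le a\le1-\eta$, then $Q\le K^2e^{-(1-a-\eta)^2L/(4n)}$.

Fix $0<\varepsilon\le1/100$ and put $F(y)=ye^{\varepsilon y}$. For one block write $f(s)=\mathbb E_s[t']=\sum_kf_ks^k$. In this appendix $n$ is large in terms of $\varepsilon$, and the constants in $O(\cdot)$ are absolute.

### C.1 Normalization forces nonlinearity

> **Lemma C.2.** If $1-f_1\le2/(\varepsilon n)$, then $\sum_{k\ge3}f_k\ge(1-\varepsilon)/(2n)$.

*Proof.* Let $\varrho=\|Z\|/\sqrt n$ and $\mu=\mathbb E\varrho$. Let $Y\in[0,1]$ be the root mean square of the odd part $\varphi_{\rm odd}$ over the sphere of radius $\|Z\|$. Then $\mathbb EY^2=\sum_{k\text{ odd}}f_k$. Bessel's inequality on each sphere gives
$$\sqrt{f_1}=\|\mathbb E\,\varphi_{\rm odd}(Z)Z^\top\|_F\le\mathbb E[\varrho Y].$$
Put $w=1-Y$, so that $\mathbb Ew\le1-\mathbb EY^2\le2/(\varepsilon n)$. Since $\mathbb E\varrho^2=1$, we have $(\mathbb E\varrho w)^2\le\mathbb Ew^2$. Therefore
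$$\sum_{k\ge3}f_k\ge\mathbb EY^2-(\mathbb E\varrho Y)^2\ge1-\mu^2-2\,\mathbb E[w(1-\mu\varrho)].$$
Here $1-\mu^2=\frac1{2n}+O(n^{-2})$. By Gaussian concentration, uniformly over blocks,
$$\mathbb E[w(1-\mu\varrho)]\le n^{-1/4}\,\mathbb Ew+\mathbb P(1-\mu\varrho>n^{-1/4})=o(1/n).\qquad∎$$

> **Lemma C.3.** For every block and every $s\in[-1,1)$,
> $$F(1-f(s))\le\chi F(1-s)\exp\Big(-(1-5\varepsilon)\frac{(1-s)(2+s)}{2n}\Big).$$

*Proof.* Put $y=1-s$ and $\bar y=1-f(s)$. We may assume $\bar y>0$. Define
$$B=\sum_{k\ge2}f_k\sum_{i=1}^{k-1}\frac{1-s^i}{1-s}.$$
The inner terms are nonnegative, and the first two are $1$ and $1+s$. Hence
$$B\ge\sum_{k\ge2}f_k,\qquad B\ge(2+s)\sum_{k\ge3}f_k.\tag{10}$$
Summing geometric series gives $\chi y=\bar y+y^2B$. For $k\ge2$ we have $s-s^k\le1-s^{k-1}$, so $\bar y-y\le y(B-f_0)$. It follows that
$$\Delta:=\log\frac{\chi y}{\bar y}\ge\log\Big(1+\frac{yB}{1+B}\Big).\tag{11}$$
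We must show that $\Gamma:=\Delta-\varepsilon(\bar y-y)$ is at least $(1-5\varepsilon)y(2+s)/(2n)$.

**Case $B>\varepsilon$.** The function $f$ is a holomorphic self-map of the unit disc with $f(1)=1$ and angular derivative $\chi$ there. Julia's lemma for such maps states, at real $|s|<1$, that
$$\frac{1-f(s)}{1+f(s)}\le\chi\,\frac{1-s}{1+s}.$$
If $\bar y>y$, then $s>-1$, and this gives $\Delta\ge\log\frac{2-y}{2-\bar y}\ge(\bar y-y)/2$. Thus $\Gamma\ge(1-2\varepsilon)\Delta$, which also holds when $\bar y\le y$. By (11), $\Gamma\ge\varepsilon y/8\ge3y/(2n)$, which suffices.

**Case $B\le\varepsilon$.** Now (11) gives $\Delta\ge yB/(1+B+yB)\ge(1-3\varepsilon)yB$. Hence
$$\Gamma\ge y\big[(1-4\varepsilon)B+\varepsilon f_0\big].$$
If $1-f_1>2/(\varepsilon n)$, the first bound in (10) gives $\Gamma\ge2y/n$. Otherwise, combine the second bound in (10) with Lemma C.2. ∎

### C.2 Finite width forces fluctuations

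Put $\nu(t)=\dfrac{(1+t)^2}{2(1+t^2)}\in[0,1]$.

> **Lemma C.4.** Let $0<r\le\frac23$ and $t\in[-1,1)$. Set $b=2(1-r)\nu(t)$ and $s=t+(1-t)b/n$. For every bounded $U(z,z')\ge0$,
> $$(\mathbb E_tU^r)^{1/r}\le\exp\Big(\frac b{2n}+O(n^{-2})\Big)\,\mathbb E_sU .$$

*Proof.* For $t=-1$ this is Jensen's inequality. Otherwise let $\alpha=1/(1-r)\in(1,3]$. Hölder's inequality gives $(\mathbb E_tU^r)^{1/r}\le e^{\mathcal D}\,\mathbb E_sU$, where
$$\mathcal D=\frac1{\alpha-1}\log\mathbb E_t\Big(\frac{dP_t}{dP_s}\Big)^{\alpha-1}$$
is the Rényi divergence. It is additive over independent coordinates. From $\mathcal N(0,1)$ to $\mathcal N(0,1+h)$ it equals
$$\frac12\log(1+h)+\frac1{2(\alpha-1)}\log\frac{1+h}{1+\alpha h}=\frac{\alpha h^2}4+O(|h|^3).$$
Under $P_t$, the coordinates of $(z\pm z')/\sqrt2$ are independent with variances $1\pm t$. Passing to $s$ changes these variances by the relative amounts
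$$h_-=-\frac bn,\qquad h_+=\frac{(1-t)b}{(1+t)n}.$$
Both are $O(1/n)$, and $h_-^2+h_+^2=b^2/(n^2\nu(t))$. Hence $\mathcal D=b/(2n)+O(n^{-2})$. ∎

### C.3 Proof of Thm. C.1

Let $0<p\le\frac12$ and $r=p+3\varepsilon$. On $[0,2]$, $F(y)^p$ is a concave function of $y^r$. Indeed, its derivative in $y^r$ is proportional to $y^{p-r}e^{p\varepsilon y}(1+\varepsilon y)$, which is nonincreasing there. So
$$\mathbb E_tF(1-t')^p\le F(m)^p,\qquad m=\big(\mathbb E_t(1-t')^r\big)^{1/r}.$$

Let $t<1$, and take $b,s$ from Lemma C.4. That lemma and the identity $1-s=(1-t)(1-b/n)$ give
$$F(m)\le F(1-f(s))\,e^{b/(2n)+O(\varepsilon/n)},\qquad F(1-s)\le F(1-t)\,e^{-b/n}.$$
Insert Lemma C.3 and use $|s-t|\le4/n$:
$$F(m)\le\chi F(1-t)\exp\Big(-\frac1n\Big[(1-r)\nu(t)+\frac{(1-t)(2+t)}2-O(\varepsilon)\Big]\Big).$$
The two effects add up to the full contraction at every angle, because
$$\nu(t)+\frac{(1-t)(2+t)}2=1+\frac{(1+t)(1-t^3)}{2(1+t^2)}\ge1.$$
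The bracket is therefore at least $1-p-O(\varepsilon)$. Choose $\varepsilon$ so that it is at least $1-p-\eta$. Then
$$\mathbb E_tF(1-t')^p\le\chi^pe^{-p(1-p-\eta)/n}F(1-t)^p ,$$
and this also holds at $t=1$. Iterate over the layers and use $\theta/\pi\le\sin(\theta/2)\le((1-\cos\theta)/2)^p$. We obtain
$$\mathbb E\theta_L/\pi\le(F(2)/2)^p\,\Lambda^pe^{-p(1-p-\eta)L/n}.$$
The prefactor is at most $2$, so (4) proves the first claim. For the second, take $p=(1-a-\eta)/2$. ∎

## D The sine–cosine network

> **Theorem D.1.** Fix $n\ge1$, $K\ge2$, and a dataset for which $u_0\ne u_0'$ almost surely. Use the block (2) in every layer.
>
> I. If $\omega^2>e^{\kappa_n}$, then $\inf_LQ>0$. For each $\varepsilon>0$ there is also a block, independent of $L$, whose use as the last block gives $\mathcal I\le\varepsilon$ for all $L$.
>
> II. If $\omega^2=e^{a/n}$ with $0\le a<1$, then
> $$\liminf_{L\to\infty}\frac nL\log Q\ge-\frac{(1-a)^2}4-\frac1{2n}.$$

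*Proof.* The squared distance $D_l=2(1-t_l)$ is almost surely positive and obeys
$$D_l=\frac4n\sum_{i=1}^n\sin^2\Big(\frac{\omega\sqrt{D_{l-1}}\,g_{l,i}}2\Big),$$
with independent standard Gaussians $g_{l,i}$. Put $X^{(l)}=\|g_l\|^2/n$ and $B_l=\omega^2X^{(l)}D_{l-1}$. From $y^2(1-y^2/12)\le4\sin^2(y/2)\le y^2$ we get
$$B_l(1-nB_l/12)\le D_l\le B_l.\tag{12}$$

**Part I.** Since $\mathbb E\log(\omega^2X)>0$, some $\beta\in(0,\frac18]$ satisfies $\mathbb E(\omega^2X)^{-\beta}<1$. Consider one step $D\mapsto D'$.

For a standard Gaussian $g$, splitting the line into periods gives $\mathbb E|\sin\sigma g|^{-1/2}\le C(1+\sigma^{-1/2})$. Keeping one term of the sum defining $D'$, we see that $\mathbb E(D/D')^{1/4}$ is bounded over $D\in(0,4]$. So the variables $(D/D')^\beta$ are uniformly integrable. By (12), they converge to $(\omega^2X)^{-\beta}$ as $D\to0$.

Consequently there are $r<1$ and $C'$ with $\mathbb ED'^{-\beta}\le rD^{-\beta}+C'$ for all $D\in(0,4]$. Iterating,
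$$\mathbb E[D_l^{-\beta}\mid D_0]\le D_0^{-\beta}+C'/(1-r).$$
Markov's inequality and dominated convergence now give
$$\lim_{\delta\to0}\ \sup_l\mathbb P(D_l<\delta)=0.\tag{13}$$
By (4), $\inf_LQ>0$.

As the last block take $J^{-1/2}(\varphi_M,\varphi_{2M},\dots,\varphi_{JM})$. Then
$$t_L=\frac1{nJ}\sum_{i\le n,\ j\le J}\cos\big(jM\sqrt{D_{L-1}}\,g_{L,i}\big).$$
As $M\to\infty$, the phases $M\sqrt{D_{L-1}}\,g_{L,i}$ become uniform modulo $2\pi$. Thus $\mathbb E[t_L^2\mid D_{L-1}]\to1/(2nJ)$, uniformly over $D_{L-1}\ge\delta$. By (13), suitable $\delta,J,M$ make $\sup_L\mathbb Et_L^2$ as small as we wish. Lemma A.2 gives $\mathcal I\le(K-1)\,\mathbb E|t_L|$, which completes Part I.

**Part II.** The variables $Y_l=\log(\omega^2X^{(l)})$ are i.i.d., with negative mean by (3). Let $\Psi(p)=\log\mathbb EX^p$. The value at zero of their Cramér rate function is
$$I_0=-\inf_{p\ge0}\{pa/n+\Psi(p)\}.$$
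Fix $0<\delta<1/n$. The rate function is nondecreasing to the right of the mean, so Cramér's lower bound for open intervals gives
$$\mathbb P(-\delta L<Y_2+\dots+Y_L<0)\ge e^{-LI_0-o(L)}.$$

We now use the classical cyclic-shift argument. If a sequence has negative sum, the shift that starts just after its largest partial sum has all partial sums nonpositive. At the cost of a factor $1/L$, we may therefore also require $Y_2+\dots+Y_l\le0$ for all $l\le L$.

Independently, $\delta'\le D_1\le\delta$ has positive probability for some $\delta'>0$. On the intersection of these events, (12) gives $B_l\le\delta$ for $2\le l\le L$, and then
$$D_L\ge\delta'e^{-\delta L}(1-n\delta/12)^L .$$
Apply (4) and let $\delta\to0$. This gives $\liminf_LL^{-1}\log Q\ge-I_0$.

Finally, $\Psi(0)=\Psi(1)=0$ and $0<\Psi''(p)=\psi'(\frac n2+p)\le\frac2n+\frac4{n^2}$ for $p\ge0$. So $\Psi(p)\ge-p(1-p)(\frac1n+\frac2{n^2})$ on $[0,1]$, and $\Psi\ge0$ on $[1,\infty)$. Hence $nI_0\le\frac{(1-a)^2}4+\frac1{2n}$. ∎

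## E Multi-class problems

> **Theorem E.1.** Let $K\ge3$.
>
> I. With $\ell=\#\{j:\Lambda_j\le3/2\}$, every network satisfies, on every dataset,
> $$\mathcal I\ge\frac{(\mathbb EM_K^2-1)^2}2\,\min\Big(\frac1{256},\frac\ell{10n}\Big).$$
> The first factor is at least an absolute constant times $\log^2K$.
>
> II. There are absolute $c,C>0$ such that, if $L\log^2K\le cn$, the linear network on standard Gaussian data of dimension $d\ge n$ has $\ell=L$ and $\mathcal I\le CL\log^2K/n$.

*Proof of I.* Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Two integrations by parts give
$$\mathbb EM_K^2-1=\tfrac12K(K-1)(K-2)\int\phi^3\Phi^{K-3}>0 .$$
Together with $\mathbb EM_K^2\sim2\log K$, this bounds the first factor. By Lemma A.2, it remains to show that $m_2(L)\le1/256$ implies $m_2(L)\ge\ell/(10n)$.

The increments $\Delta_j=\mathbb E[t_L\mid t_j]-\mathbb E[t_L\mid t_{j-1}]$ are orthogonal, so $m_2(L)\ge\sum_j\mathbb E\Delta_j^2$. Fix $j$ with $\Lambda_j\le3/2$. Write $t=t_{j-1}$ and $f(t)=\mathbb E[t_L\mid t]=\sum_kf_kt^k$.

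Lemma A.1 and the nonnegativity of all moments give, in turn,
$$f_0\le m_1(L)\le\tfrac1{16},\qquad f_1\ge2-2f_0-\Lambda_j\ge\tfrac38,\qquad f_1^2\,\mathbb Et^2\le\mathbb Ef(t)^2\le m_2(L).$$
Thus $\mathbb Et^2\le1/36$, and
$$\mathbb E[(1-t^2)f'(t)]\ge f_1-\Lambda_j\,\mathbb Et^2\ge\tfrac13 .$$

Layer $j$ sees $t$ only through $n$ Gaussian pairs, so the Cramér–Rao argument applies. For $|t|<1$, the score of $P_t$ has mean zero and variance $n(1+t^2)/(1-t^2)^2$. Let $S$ be $(1-t^2)$ times this score at $(z_j,z_j')$, with $S=0$ if $|t|=1$. Differentiating under the integral gives $\mathbb E[\Delta_jS\mid t]=(1-t^2)f'(t)$. Also $\mathbb ES^2\le37n/36$. By Cauchy–Schwarz,
$$\mathbb E\Delta_j^2\ge\frac4{37n}\ge\frac1{10n}.$$
Summing over the $\ell$ layers proves the claim. ∎

*Proof of II.* Here $C$ denotes absolute constants. The block $z/\|z\|$ has gain $(n-1)/(n-2)$, so $\ell=L$ when $c$ is small.

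Decomposing $z_l'$ along $z_l$ gives
$$\cot\theta_l=\frac{g_l+\sqrt{A_l}\,\cot\theta_{l-1}}{\sqrt{B_l}},\qquad \cot\theta_0=\frac{g_0}{\sqrt{B_0}}.$$
The $g_l$ are standard Gaussians. For $l\ge1$, $A_l$ and $B_l$ are chi-square with $n$ and $n-1$ degrees of freedom, and $B_0$ has $d-1$. All are independent. Given the chi-square variables, $\cot\theta_L$ is thus a centered Gaussian whose variance $\Sigma_L$ satisfies
$$\Sigma_l=(1+A_l\Sigma_{l-1})/B_l,\qquad \Sigma_0=1/B_0 .$$

For integers $k\le k_0=\lceil\log K\rceil$, we have $\|A_l\|_k\le n+2k$ and $\|1/B_l\|_k\le1/(n-1-2k)$. Since $kL/n$ is small, $\|\Sigma_L\|_k\le CL/n$. The odd moments of $t_L$ vanish, and $|t_L|\le|\cot\theta_L|$ gives $m_{2k}(L)\le(CkL/n)^k$.

Gaussian hypercontractivity states that $\sum_k\|h_k\|_2^2s^k\le\|h\|_{1+s}^2$ for $s\in[0,1]$. For the indicator of Lemma A.2 it gives $\sum_kb_ks^k\le K^{2s}$. Taking $s=k/\log K$ yields $b_{2k}\le(e\log K/k)^{2k}$ for $1\le k<k_0$. Therefore
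$$\mathcal I\le\sum_{1\le k<k_0}b_{2k}m_{2k}(L)+K\,m_{2k_0}(L)\le\sum_{k=1}^{k_0}\Big(\frac{CL\log^2K}n\Big)^k .$$
For small $c$, this is at most twice its first term. ∎

## F Limitations

The normalization in the blocks cannot simply be dropped. Consider scalar features $u_1=e^{z_{1,1}}$ and $u_l=\|z_l\|$ for $1<l<L$, followed by
$$u_L=\big(\cos(\omega\log\|z_L\|),\ \sin(\omega\log\|z_L\|)\big).$$
The weights $W_2,\dots,W_L$ only rotate $u_L$ by an angle that does not depend on the input. Both $\Lambda=\omega^2$ and $Q>0$ are then independent of the depth. Unnormalized networks with non-homogeneous activations, including the plain $\tanh$ network, need a separate analysis. So do batch normalization, skip connections and non-Gaussian weights.

The threshold is exact at every width, but we prove optimality of the exponent below it only to leading order as $n\to\infty$. We do not treat the critical rate itself. Finally, $\Lambda$ is a mean over initializations, and a typical gradient can be much smaller. We make no claim about training time.
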